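# Selecting $k$ Genes from $k+2$ Samples: The Minimax First Stage of Two-stage Predictor Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to within one sample, how small the first stage of a two-stage design can be when the goal is to predict a whole expression profile. An experimenter observes $n$ samples of a $p$-dimensional Gaussian vector with unknown covariance. She keeps $k$ coordinates, from which all $p$ will later be predicted linearly. Even with known covariance, the best possible guarantee is $k+1$ times the error of $k$ principal components. We prove that exactly this guarantee is attained with $n=k+2$ samples, for every dimension and every covariance. With $n\le k$ samples no rule has any finite guarantee, even if it may keep any fixed number of extra variables. We also obtain error within a factor $1+\epsilon$ of principal components from $O(k/\epsilon)$ variables and samples. No sparsity, eigenvalue gap or conditioning assumption is used.

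## I. Introduction

Suppose that $n\ll p$ independent samples of an expression profile $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ are available. From them a small panel $S\subset\{1,\dots,p\}$ must be chosen, so as to make
$$L(S)=\min_{C}\ \mathbb E\|X-CX_S\|^2 \tag{1}$$
small. The coefficients $C$ are fitted afterwards, so only the panel is judged. This is the criterion of principal variables [3] and of column subset selection. It models the choice of landmark genes for a reduced array [4]. Up to scale and additive noise, it is also the average error of the panel on responses $Y=AX+N$ with isotropic random coefficients (Sec. V).

Firouzi, Rajaratnam and Hero [1], [2] proposed a two-stage design for predictors of this kind. A few expensive whole-genome samples select the variables, and many cheap samples fit the coefficients. Their analysis goes through support recovery in a sparse model and asks for order $\log p$ samples in the first stage. We ask how far this number can be reduced when the goal is the prediction error (1). Our results concern prediction, and do not remove $\log p$ from support recovery.

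The natural benchmark is the error $T_k$ of the best $k$ linear features. When $\Sigma$ is known, volume sampling finds $k$ variables with mean error at most $(k+1)T_k$, and the factor $k+1$ is optimal [5]. With $m\ge k$ variables the factor becomes $(m+1)/(m+1-k)$ [6].

For unknown $\Sigma$, Sood and Hastie [7] prove consistency results. Approximation guarantees come from the sketching literature, because the data matrix is a Gaussian sketch of $\Sigma^{1/2}$. Deshpande and Rademacher [8] obtain the factor $(1+\epsilon)(k+1)$ from a sketch with $O(k^2\epsilon^{-2}\log p)$ rows.

The closest work draws the panel from the determinantal measure of a subspace [9]–[11]. Cortinovis and Kressner [10] show that an $r$-dimensional subspace gives $r$ variables whose mean error is at most $r+1$ times the error of the subspace. Combined with [13], this gives $(1+\epsilon)(k+1)$ with high probability from $O(k/\epsilon^2)$ samples. Combined with [12], it gives $n$ variables and the factor
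$$(n+1)\Big(1+\frac{k}{n-k-1}\Big),$$
which exceeds $4k$ for every $n\ge k+2$ and equals $(k+1)(k+3)$ at $n=k+2$. These arguments all pay for estimating the subspace. We use the same sampling rule and show that, once the coefficients are refitted, the estimation costs nothing in the worst case.

Our results are as follows. First, $k+2$ samples give exactly $k$ variables with the factor exactly $k+1$. Second, a panel of any size $m$ matches the known-covariance bound of [6] to within $1+\epsilon$ from $m+O(1/\epsilon)$ samples. Third, every rule fails with $k$ samples, and every determinantal rule fails with $k+1$. The proof of the first result reduces to independent variables through a coupling theorem of Lyons [14]. It then uses a new inequality for Gaussian rank-one perturbations of a symmetric matrix.

Section II sets up the problem. Section III gives the selection rules and their guarantees, and Section IV gives the lower bounds. Section V returns to the two-stage design. Proofs are in the appendix.

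## II. The panel selection problem

Let $\Sigma$ be positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. For $1\le k<p$ put $T_k=\sum_{i>k}\lambda_i$. Every panel of size $k$ has $L(S)\ge T_k$. Writing $D_S=\det\Sigma_{S,S}$, the Schur complement formula gives
$$L(S)=\sum_{j\notin S}D_{S\cup j}/D_S. \tag{2}$$

Let $Z$ be the $n\times p$ data matrix, and let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $ZZ^T$. We take the mean to be zero. An unknown mean costs one more sample, since centering $n+1$ Gaussian samples and rotating leaves $n$ independent centered ones.

A *rule* is a possibly randomized map from $Z$ to a panel $\hat S$. The minimax ratio for panels of size $k$ is
$$\rho(n,k)=\sup_{p>k}\ \inf_{\text{rules}}\ \sup_\Sigma\ \frac{\mathbb E L(\hat S)}{T_k}.$$

Let $H\subset\mathbb R^p$ be a $k$-dimensional subspace with $p\times k$ basis matrix $V$, and let $V_S$ be the submatrix of rows in $S$. The *determinantal measure* of $H$ is
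$$P^H(S)=\frac{\det(V_S)^2}{\det(V^TV)},\qquad |S|=k.$$
It is a probability measure by the Cauchy–Binet formula.

A rule is *determinantal* if it forms a possibly random subspace $\hat H(Z)$ and draws $\hat S$ from $P^{\hat H}$. We require that $\hat H(ZO^T)$ have the law of $O\hat H(Z)$ for every orthogonal $O$.

We write $e_j$ for the elementary symmetric polynomials, $e_j(M)$ for their values at the eigenvalues of $M$, and $\lambda^I=\prod_{i\in I}\lambda_i$.

## III. Determinantal screening

The first rule has three steps and takes $O(k^2p)$ operations.

1. Assay $k+2$ samples on all $p$ variables.
2. Let $\hat H$ be the span of the $k$ leading eigenvectors of $Z^TZ$.
3. Draw $\hat S$ from $P^{\hat H}$.

Our main result is that this rule has the same worst-case guarantee as an experimenter who knows $\Sigma$.

**Proposition 1.** *For all $p>k\ge1$ and every $\Sigma$, the rule above satisfies*
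$$\mathbb E L(\hat S)\ \le\ \frac{k+1}{2}\,\mathbb E[\sigma_{k+1}+\sigma_{k+2}]\ \le\ (k+1)T_k .$$

*Proof:* See appendix.

The middle term is the mean of an observable quantity. The two discarded sample eigenvalues therefore give an estimate of the refitted error that is conservative on average.

A larger panel gives a factor close to one. For this we use *sample volume sampling*, which draws a panel of size $m$ with probability proportional to $\det\big((Z^TZ)_{S,S}\big)$.

**Proposition 2.** *Let $k\le m<p$ and $n\ge m+2$. Sample volume sampling satisfies*
$$\mathbb E L(\hat S)\le\frac{n-m+1}{n-m-1}\cdot\frac{(m+1)e_{m+1}(\lambda)}{e_m(\lambda)}\le\frac{n-m+1}{n-m-1}\cdot\frac{m+1}{m+1-k}\,T_k .$$

*Proof:* See appendix.

Here $(m+1)e_{m+1}(\lambda)/e_m(\lambda)$ is the exact mean error of volume sampling with $\Sigma$ known [5]. For each covariance, the cost of not knowing it is thus bounded in terms of $n-m$ alone.

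Taking $m=k-1+\lceil k/\epsilon\rceil$ and $n=m+1+\lceil2/\epsilon\rceil$ gives $\mathbb EL(\hat S)\le(1+\epsilon)^2T_k$. Order $k/\epsilon$ variables are necessary even when $\Sigma$ is known [6].

## IV. Lower bounds on the first stage

The next proposition shows that the constant in Prop. 1 cannot be improved, and that its sample size can be improved by at most one. Part (a) is due to [5] and is included for completeness.

**Proposition 3.**

*(a) For every $n$, $\rho(n,k)\ge k+1$.*

*(b) Let $n\le k$ and $r=p-k+1>m$. Fix any rule that selects at most $m$ variables, and any $\eta,\epsilon\in(0,1)$. There is a covariance for which some panel of size $k$ has error $(r-1)\eta^2$, while*
$$\mathbb P\big(L(\hat S)\ge1\big)\ \ge\ \begin{cases}(1-m/r)\,\eta-\epsilon,&n=k,\\ 1-m/r-\epsilon,&n<k.\end{cases}$$

*(c) If $n=p=k+1$, every determinantal rule with panel size $k$ has $\sup_\Sigma\mathbb EL(\hat S)/T_k=\infty$.*

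*Proof:* See appendix.

In (b), take $\epsilon=\eta^2$ and let $\eta\to0$. The mean error of the rule is then an unbounded multiple of the error of the best $k$-variable panel, and hence of $T_k$. Together with Prop. 1, applied to $k+2$ of the samples, this gives
$$\boxed{\ \rho(n,k)=\infty\quad\text{for } n\le k,\qquad \rho(n,k)=k+1\quad\text{for } n\ge k+2.\ }$$

Among determinantal rules the threshold is exactly $k+2$. We do not determine $\rho(k+1,k)$ for unrestricted rules.

## V. Two-stage predictor design

Let the response be $Y=AX+N\in\mathbb R^q$, with independent noise $N\sim\mathcal N(0,s^2I)$. Suppose that $A$ is independent of the regressors and the noise, and that $\mathbb E[A^TA]=\alpha I$. This includes $A=I$ and the Bernoulli–Gaussian coefficients in the simulations of [1]. Any $k$ linear features chosen before $A$ is known have mean squared error at least $\alpha T_k+qs^2$.

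Select the panel from $n=k+2$ samples as in Sec. III. Then regress $Y$ on $X_{\hat S}$ by least squares, using $t-n$ further samples. With the accounting of [1], which charges for assayed regressors, the cost is $(k+2)p+(t-k-2)k$.

**Proposition 4.** *If $t>2k+3$, the resulting predictor has, on a new sample,*
$$\mathbb E\|Y-\hat Y\|^2\le\Big(1+\frac{k}{t-2k-3}\Big)\big((k+1)\alpha T_k+qs^2\big).$$

*Proof:* See appendix.

For this guarantee, the number of first-stage samples grows with neither $p$ nor $t$.

## VI. Conclusion

For choosing $k$ variables to predict a Gaussian vector, $k+2$ full samples have the same minimax value as the covariance matrix itself, while $k$ samples give no finite guarantee. The remaining case is $n=k+1$ for rules that are not determinantal. The proofs use Gaussianity in an essential way, and the threshold for other distributions is open.

## Appendix

We use two published results.

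- **Domination** [14, Thm. 6.2, with Strassen's theorem]. If $H\subset H'$, there is a coupling of $I\sim P^H$ and $U\sim P^{H'}$ with $I\subset U$.
- **Association** [16]. Suppose a smooth positive density on a product of open intervals has a logarithm with nonnegative mixed second derivatives. Then any two coordinatewise increasing functions have nonnegative covariance, whenever it exists.

Below, $z_i$ is the $i$th column of $Z$, and $Z_I$ is the submatrix of columns in $I$.

### A. Reduction to independent variables

**Lemma 1.** *Consider a determinantal rule with panel size $k$. Let $\omega_I$ be the probability that it selects $I$ when the covariance is $\Lambda=\operatorname{diag}(\lambda)$. Suppose that numbers $\phi_U$, indexed by the sets of size $k+1$, satisfy*
$$\lambda_l\,\omega_{U\setminus l}\le\phi_U\qquad\text{for all } l\in U. \tag{3}$$
*Then $\mathbb EL(\hat S)\le(k+1)\sum_U\phi_U$ for every $\Sigma$ with spectrum $\lambda$.*

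*Proof.* Write $\Sigma=O\Lambda O^T$, and let $V$ be an orthonormal basis matrix of the subspace chosen under $\Lambda$. Under $\Sigma$, the panel $S$ has probability $\pi(S)=\mathbb E\det((OV)_S)^2$.

The law of the subspace under $\Lambda$ is invariant under sign changes of the coordinates. Hence $\mathbb E[\det V_I\det V_{I'}]=0$ for $I\ne I'$, and Cauchy–Binet gives
$$\pi(S)=\sum_{|I|=k}\omega_I\det(O_{S,I})^2 .$$

For a set $S$ of any size, let $H_S$ be the span of the columns of $\Lambda^{1/2}O^T$ indexed by $S$. Then $P^{H_S}(I)=\lambda^I\det(O_{S,I})^2/D_S$.

Condition (3) says that $\omega_I/\lambda^I\le\phi_U/\lambda^U$ whenever $I\subset U$. For $j\notin S$ we have $H_S\subset H_{S\cup j}$, so domination yields
$$\frac{\pi(S)}{D_S}=\sum_IP^{H_S}(I)\frac{\omega_I}{\lambda^I}\le\sum_UP^{H_{S\cup j}}(U)\frac{\phi_U}{\lambda^U}=\frac1{D_{S\cup j}}\sum_U\phi_U\det(O_{S\cup j,U})^2 .$$

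Multiply by $D_{S\cup j}$ and sum over $S$ and $j\notin S$. By (2), the left side becomes $\mathbb EL(\hat S)$. On the right, each set $S'$ of size $k+1$ occurs $k+1$ times, and $\sum_{S'}\det(O_{S',U})^2=1$. ∎

### B. An inequality for rank-one perturbations

**Lemma 2.** *Let $n=k+2$. Let $M_0$ be a symmetric $n\times n$ matrix with distinct positive eigenvalues, let $W$ be antisymmetric, and let $h\sim\mathcal N(0,\beta I_n)$ with $\beta>0$. Let $\sigma_1\ge\dots\ge\sigma_n$ and $y_1,\dots,y_n$ be the eigenvalues and unit eigenvectors of $M_0+hh^T$, and put $\delta=\sigma_1\cdots\sigma_k$. Then*
$$\mathbb E\,\frac{(h^TWy_{k+1})^2+(h^TWy_{k+2})^2}{\delta}\ \ge\ 2\beta\,\mathbb E\,\frac{(y_{k+1}^TWy_{k+2})^2}{\delta}. \tag{4}$$

*Proof.* **Step 1: reduction to a coordinate plane.** Take $M_0=\operatorname{diag}(d_1>\dots>d_n>0)$. Both sides of (4) are quadratic forms in the entries $W_{ab}$, $a<b$. They are invariant under conjugation of $W$ by diagonal sign matrices, so they have no cross terms. We may therefore fix $a<b$ and assume that $x^TWy=x_ay_b-x_by_a$.

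**Step 2: separation of variables.** Put $K_i=(d_i,d_{i-1})$, with $d_0=\infty$, and
$$P(x)=\prod_l(d_l-x),\qquad B(x)=(d_a-x)(d_b-x),\qquad Q=P/B .$$
Almost surely $\sigma_i\in K_i$ for all $i$, and
$$\prod_i(\sigma_i-x)=P(x)\Big(1+\sum_l\frac{h_l^2}{d_l-x}\Big). \tag{5}$$
Evaluating (5) at $d_l$ and differentiating it at $\sigma_i$ gives
$$h_l^2=\frac{\prod_i|\sigma_i-d_l|}{|P'(d_l)|},\qquad (y_i)_l=\frac{c_ih_l}{\sigma_i-d_l},\qquad c_i^2=\frac{|P(\sigma_i)|}{\prod_{j\ne i}|\sigma_i-\sigma_j|}. \tag{6}$$

Write $\Delta(\sigma)=\prod_{i<j}(\sigma_i-\sigma_j)$. On $\prod_iK_i$, the eigenvalues have the Dixon–Anderson type density (see [15]) proportional to
$$\Delta(\sigma)\prod_i|P(\sigma_i)|^{-1/2}e^{-\sigma_i/2\beta}. \tag{7}$$
Indeed, the Jacobian of $\sigma\mapsto(h_l^2)_l$ is a constant times $\Delta(\sigma)$ by Cauchy's determinant, and $\|h\|^2=\sum_i\sigma_i-\sum_ld_l$.

Let $\kappa=h_ah_b(d_a-d_b)$. By (6), $\kappa^2$ is a constant times $\prod_i|B(\sigma_i)|$, and
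$$(h^TWy_i)^2=\frac{\kappa^2c_i^2}{B(\sigma_i)^2},\qquad (y_i^TWy_j)^2=\frac{\kappa^2c_i^2c_j^2(\sigma_i-\sigma_j)^2}{B(\sigma_i)^2B(\sigma_j)^2}. \tag{8}$$
Define
$$u(x)=|B(x)/Q(x)|^{1/2}e^{-x/2\beta},\qquad v(x)=|Q(x)/B(x)|^{1/2}e^{-x/2\beta}.$$
Let $R(x)$ be the mean of $\prod_{i\le k}(\sigma_i-x)$ under the probability density on $K_1\times\dots\times K_k$ proportional to
$$\Delta(\sigma_1,\dots,\sigma_k)\prod_{i\le k}u(\sigma_i)/\sigma_i . \tag{9}$$

Substitute (6)–(8) into (4), with $x=\sigma_{k+1}$ and $z=\sigma_{k+2}$. The denominators of $c_{k+1}^2$ and $c_{k+2}^2$ cancel factors of $\Delta(\sigma)$. The left side of (4) minus the right side becomes a positive multiple of
$$\int_{K_{k+1}}\int_{K_{k+2}}\Big[v(x)u(z)R(z)+u(x)R(x)v(z)-2\beta(x-z)v(x)v(z)\Big]\,dz\,dx .$$
It therefore suffices to find a number $x_0$ such that
$$\int_{K_{k+1}}uR\ \ge\ 2\beta\int_{K_{k+1}}(x-x_0)v,\qquad \int_{K_{k+2}}uR\ \ge\ 2\beta\int_{K_{k+2}}(x_0-x)v . \tag{10}$$

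**Step 3: a comparison polynomial.** Put $R_1=Q-\beta Q'$. On each $K_i$,
$$\big(|Q|^{1/2}e^{-x/2\beta}\big)'=-\frac{\operatorname{sgn}Q}{2\beta}\,|Q|^{-1/2}e^{-x/2\beta}R_1,\qquad \operatorname{sgn}P=(-1)^{k+1-i}.$$
The function $|P|^{1/2}e^{-x/2\beta}$ vanishes at both ends of $K_i$. For smooth $f$ with $f$ and $f'$ bounded on $K_i$, integration by parts thus gives
$$\int_{K_i}fuR_1=(-1)^{k+1-i}\,\beta\int_{K_i}(fB'+2f'B)\,v . \tag{11}$$
Taking $f=1$ shows that (10) holds with equality when $R$ is replaced by $R_1$ and $x_0=(d_a+d_b)/2$. So (10) follows whenever
$$R\ge R_1\quad\text{on }(d_{k+2},d_k). \tag{12}$$

We will also use the following monotonicity. A density proportional to $\Delta(\sigma_1,\dots,\sigma_j)\prod_iw(\sigma_i)$ on $K_1\times\dots\times K_j$ satisfies the hypothesis of association. Hence multiplying $w$ by a positive increasing function cannot decrease the mean of $\prod_{i\le j}(\sigma_i-x)$, for any $x<d_j$.

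**Step 4: the case $b=k+2$.** Let $f(x)=1/(x-d_b)$. Define $\tilde R$ like $R$, with the weight $fu$ in place of $u/x$ in (9). The ratio $(x-d_b)/x$ of the old weight to the new one is increasing, so $R\ge\tilde R$ for $x<d_k$.

For $i\le k$, the product $\Delta(\sigma_1,\dots,\sigma_k)\prod_{j\le k}(\sigma_j-x)$ is antisymmetric in $\sigma_i$ and $x$. Therefore $\int_{K_i}fu\tilde R=0$. On the other hand,
$$fB'+2f'B=\frac{d_a-d_b}{x-d_b}>0 .$$
By (11), each $K_i$ with $i\le k$ contains a point $x_i$ at which $\tilde R-R_1$ has sign $(-1)^{k-i}$.

Both $\tilde R$ and $R_1$ have leading term $(-x)^k$, so their difference has degree at most $k-1$. All its roots therefore lie between $x_k$ and $x_1$, and it is positive to the left of $x_k$. This proves (12).

**Step 5: a lower bound on $R$ when $b\le k+1$.** Now $a\le k$. Let $G(x)=\prod_{i\le k,\,i\ne a}(d_i-x)$. We claim that
$$R(x)\ge\beta G(x)\qquad\text{for }x<d_k. \tag{13}$$

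Condition (9) on $\sigma_{a+1},\dots,\sigma_k$. The density of $\sigma_1,\dots,\sigma_a$ is then proportional to the analogue of (7) for $\operatorname{diag}(d_1,\dots,d_a)$, multiplied by $\prod_{i\le a}\psi(\sigma_i)$, where
$$\psi(x)=\frac{x-d_a}{x}\cdot\frac{x-d_b}{\sqrt{(x-d_{k+1})(x-d_{k+2})}}\cdot\prod_{a<j\le k}\frac{x-\sigma_j}{\sqrt{x-d_j}} .$$
Every factor is positive and increasing for $x>d_a$, because $d_b\ge d_{k+1}$ and $d_j<\sigma_j<d_a$.

By monotonicity, and by the expectation of (5) in dimension $a$, the conditional mean of $\prod_{i\le a}(\sigma_i-x)$ is at least
$$\prod_{i\le a}(d_i-x)\Big(1+\sum_{i\le a}\frac{\beta}{d_i-x}\Big)\ \ge\ \beta\prod_{i<a}(d_i-x).$$
Since $\sigma_j-x\ge d_j-x$ for $a<j\le k$, (13) follows.

**Step 6: the case $b=k+1$.** Here $Q=(d_{k+2}-x)G$, so
$$R_1=(d_{k+2}-x)(G-\beta G')+\beta G .$$
On $(d_{k+2},d_k)$ we have $G>0$ and $G'\le0$. Thus $R_1\le\beta G\le R$, which is (12).

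**Step 7: the case $b\le k$.** We verify (10) directly with $x_0=d_b$. Its first inequality has a positive left side and a negative right side.

For the second, on $K_{k+2}$ put $s=d_{k+1}-x$ and $t=x-d_{k+2}$, and let
$$w(x)=e^{-x/2\beta}\Big(\frac{d_b-x}{d_a-x}\prod_{i\le k,\ i\ne a,b}(d_i-x)\Big)^{1/2}.$$
This function is positive and decreasing. Moreover,
$$uG=wB\,(st)^{-1/2},\qquad (d_b-x)v=w\,(st)^{1/2},\qquad B\ge s^2 .$$
By (13),
$$\int_{K_{k+2}}\big[uR-2\beta(d_b-x)v\big]\ \ge\ \beta\int_{K_{k+2}}w\,(s/t)^{1/2}(s-2t).$$
The factor $s-2t$ changes sign once, from positive to negative, at some point $x_*$. Since $w$ decreases, the last integral is at least
$$w(x_*)\int_{K_{k+2}}(s/t)^{1/2}(s-2t)=w(x_*)\,(d_{k+1}-d_{k+2})^2\Big(\frac{3\pi}8-\frac{2\pi}8\Big)>0 .$$
This proves (10) in the last case. ∎

### C. Proof of Proposition 1

We may assume $p\ge k+3$. Otherwise, append two independent variables of variance $\epsilon$ and let $\epsilon\to0$. The selection probabilities converge because $\sigma_k>\sigma_{k+1}$ almost surely. The errors of the original panels, the mean sample eigenvalues and $T_k$ also converge.

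By Lemma 1 we may work with covariance $\Lambda$, which leaves the law of $M=ZZ^T$ unchanged. Let $y_i$ be the eigenvectors of $M$, let $\Upsilon=[y_1,\dots,y_k]$, and let $\delta=\sigma_1\cdots\sigma_k$. An orthonormal basis matrix of $\hat H$ is $Z^T\Upsilon\operatorname{diag}(\sigma_1,\dots,\sigma_k)^{-1/2}$. Hence
$$\omega_I=\mathbb E\big[\det(\Upsilon^TZ_I)^2/\delta\big].$$
For $|U|=k+1$ define
$$F_U=\frac1\delta\sum_{i=k+1}^{k+2}\det\big([\Upsilon,y_i]^TZ_U\big)^2 .$$
Cauchy–Binet gives $\sum_UF_U=\sigma_{k+1}+\sigma_{k+2}$.

Fix $l\in U$, put $I=U\setminus l$, and condition on all columns except $h=z_l\sim\mathcal N(0,\lambda_lI_n)$. The matrix $M_0=M-hh^T$ has distinct positive eigenvalues almost surely. Define an antisymmetric $W$ by $x^TWy=\det[Z_I,x,y]$. Computing determinants in the basis $y_1,\dots,y_n$ gives
$$\det(\Upsilon^TZ_I)^2=(y_{k+1}^TWy_{k+2})^2,\qquad \delta F_U=(h^TWy_{k+2})^2+(h^TWy_{k+1})^2 .$$
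Lemma 2 now yields $2\lambda_l\omega_I\le\mathbb EF_U$. Lemma 1 with $\phi_U=\mathbb EF_U/2$ proves the first inequality of the proposition.

For the second, let $\Pi$ be the rank-two projection onto the orthogonal complement of $z_1,\dots,z_k$. By Ky Fan's principle, $\sigma_{k+1}+\sigma_{k+2}\le\operatorname{tr}(\Pi M)$. Since $\Pi$ is independent of the remaining columns, $\mathbb E\operatorname{tr}(\Pi M)=2T_k$. ∎

### D. Proof of Proposition 2

By Cauchy–Binet, sample volume sampling is determinantal. Its subspace is spanned by $m$ sample eigenvectors, chosen with probability proportional to the product of their eigenvalues. We again work with covariance $\Lambda$. Put $\nu=n-m$, $M=ZZ^T$ and $\hat D_I=\det(Z_I^TZ_I)$.

Fix $U=I\cup l$ with $|I|=m$ and $l\notin I$. Condition on all columns except $z_l=\sqrt{\lambda_l}\,g$, and let $M_0=M-z_lz_l^T$. Let $\Pi$ be the rank-$\nu$ projection orthogonal to the columns of $Z_I$. In an eigenbasis of $M_0$,
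$$\hat D_U=\lambda_l\hat D_I\|\Pi g\|^2,\qquad e_m(M)=c+\sum_i\gamma_ig_i^2 .$$
Here $c=e_m(M_0)>0$, and $\gamma_i$ is $\lambda_l$ times $e_{m-1}$ of the eigenvalues of $M_0$ other than the $i$th. With $\gamma_*=\lambda_le_{m-1}(M_0)$, we have $0\le\gamma_i\le\gamma_*$ and $\sum_i\gamma_i=(\nu+1)\gamma_*$.

For $s>0$, let $\varphi(s)=\mathbb E_ge^{-se_m(M)}$ and $\theta(\gamma)=2s\gamma/(1+2s\gamma)$. Then
$$\mathbb E_g\big[\|\Pi g\|^2e^{-se_m(M)}\big]=\varphi(s)\Big(\nu-\sum_i\Pi_{ii}\theta(\gamma_i)\Big),\qquad \varphi(s)\sum_i\theta(\gamma_i)\le-2s\varphi'(s).$$
We have $\sum_i\Pi_{ii}\theta(\gamma_i)\le\nu\theta(\gamma_*)$. By concavity of $\theta$,
$$\sum_i(1-\Pi_{ii})\theta(\gamma_i)\ge\frac{\theta(\gamma_*)}{\gamma_*}\sum_i(1-\Pi_{ii})\gamma_i\ge\theta(\gamma_*).$$
Consequently $\sum_i\Pi_{ii}\theta(\gamma_i)\le\frac\nu{\nu+1}\sum_i\theta(\gamma_i)$. Integrating over $s>0$, and using $-\int s\varphi'=\int\varphi$, we obtain
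$$\mathbb E_g\frac{\|\Pi g\|^2}{e_m(M)}\ge\Big(\nu-\frac{2\nu}{\nu+1}\Big)\mathbb E_g\frac1{e_m(M)} .$$
Thus (3) holds with $\phi_U=\frac{\nu+1}{\nu(\nu-1)}\mathbb E[\hat D_U/e_m(M)]$. Lemma 1 gives
$$\mathbb EL(\hat S)\le\frac{(m+1)(\nu+1)}{\nu(\nu-1)}\,\mathbb Ef(M),\qquad f=e_{m+1}/e_m . \tag{14}$$

By Newton's inequalities, $f$ is nondecreasing in each eigenvalue. Reweighting the data by $\hat D_I$ changes the Wishart matrix $Z_I^TZ_I$ from $n$ to $n+2$ degrees of freedom. It preserves the rotation invariance of $Z_IZ_I^T$ and its independence from the other columns.

Couple the two Wishart matrices by adding an independent positive semidefinite matrix, and use the same Haar eigenvectors for both versions of $Z_IZ_I^T$. In this coupling the reweighting increases $M$ in the semidefinite order. Hence
$$\mathbb E[f(M)\hat D_I]\ge\mathbb Ef(M)\,\mathbb E\hat D_I .$$
Sum over $I$ and use $\mathbb Ee_j(M)=\frac{n!}{(n-j)!}e_j(\lambda)$. This gives $\mathbb Ef(M)\le\nu\,e_{m+1}(\lambda)/e_m(\lambda)$, which with (14) proves the first inequality.

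Every set of $m+1$ indices contains at least $m+1-k$ indices larger than $k$. Therefore $(m+1-k)e_{m+1}(\lambda)\le T_ke_m(\lambda)$, as in [6], which proves the second. ∎

### E. Proof of Proposition 3

(a) Take $p=k+1$ and $\Sigma=I-(1-\eta)\mathbf 1\mathbf 1^T/(k+1)$. Then $T_k=\eta$. The panel omitting $j$ has error $1/(\Sigma^{-1})_{jj}=(k+1)\eta/(1+k\eta)$. Let $\eta\to0$.

(b) Let the last $k-1$ variables form a standard Gaussian vector $\xi$. With independent standard Gaussians $\varepsilon_j$ and an index $j_*\le r$, set
$$X_{j_*}=b_{j_*}^T\xi+\varepsilon_{j_*},\qquad X_j=b_j^T\xi+\eta\varepsilon_j\quad(j\le r,\ j\ne j_*).$$
The panel consisting of $\xi$ and $X_{j_*}$ has error $(r-1)\eta^2$. Any panel omitting $j_*$ has error at least $1$.

Choose $j_*$ uniformly, and choose the $b_j$ independently from $\mathcal N(0,\tau^2I)$. Condition on $j_*$ and on the $n\times(k-1)$ data matrix $\Xi$ of $\xi$. The first $r$ columns of $Z$ are then independent Gaussians. Their covariance is $\tau^2\Xi\Xi^T+\eta^2I$, except for column $j_*$, whose covariance is $\tau^2\Xi\Xi^T+I$.

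Let $\mathbb P_0$ be the law in which all $r$ columns are of the first type. For each value of $j_*$, the likelihood ratio against $\mathbb P_0$ is everywhere at least
$$\zeta(\Xi)=\left(\frac{\det(\tau^2\Xi\Xi^T+\eta^2I)}{\det(\tau^2\Xi\Xi^T+I)}\right)^{1/2}.$$
Therefore
$$\mathbb P(j_*\notin\hat S)\ge\mathbb E_0\Big[\zeta(\Xi)\,\frac1r\sum_{j\le r}1\{j\notin\hat S\}\Big]\ge(1-m/r)\,\mathbb E\zeta(\Xi).$$
As $\tau\to\infty$, $\mathbb E\zeta(\Xi)$ tends to $\eta$ if $n=k$, and to $1$ if $n<k$. Fix a large $\tau$, and then values of $j_*$ and the $b_j$ whose failure probability is at least the average.

(c) Let $\Sigma=I-(1-\eta^2)ww^T$ for a unit vector $w$, so that $T_k=\eta^2$. The subspace $\hat H$ is a hyperplane with unit normal $\hat w$, and the rule omits $j$ with probability $\hat w_j^2$.

When $w$ is the last coordinate vector,
$$\mathbb EL(\hat S)\ge\mathbb E[1-\langle\hat w,w\rangle^2].$$
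By equivariance, the right side is the same for every $w$. It is therefore at least the Bayes risk under the uniform prior on $w$.

In the eigenbasis of $Z^TZ$, the posterior density is proportional to $\exp\big(-\tfrac12(\eta^{-2}-1)\sum_i\sigma_iw_i^2\big)$. Its second moment matrix is diagonal. For $j\le k$, condition on the coordinates other than $j$ and $k+1$, and write $(w_j,w_{k+1})=\varrho(\sin\vartheta,\cos\vartheta)$. The angle has density proportional to $e^{-a\sin^2\vartheta}$, where $0\le a\le\sigma_j/(2\eta^2)$. Thus, for a universal $c>0$,
$$\frac c{1+a}\le\mathbb E\sin^2\vartheta\le\frac12 .$$

The upper bound shows that the last coordinate has the largest posterior second moment, so the Bayes risk is $\mathbb E[1-w_{k+1}^2]$. The lower bound with $j=k$, together with $1-w_{k+1}^2\ge\sin^2\vartheta$, gives
$$\mathbb EL(\hat S)/T_k\ge c\,\mathbb E(\eta^2+\sigma_k)^{-1}.$$

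The law of $\sigma_k$ does not depend on $w$, so take $w$ to be the last coordinate vector and write $z_{k+1}=\eta g$. By Weyl's inequality, $\sigma_k\le\chi+\eta^2\|g\|^2$, where $\chi$ is the squared distance from $z_1$ to the span of $z_2,\dots,z_k$. Since $\chi\sim\chi^2_2$, we have $\mathbb E\chi^{-1}=\infty$. By monotone convergence, the ratio diverges as $\eta\to0$. ∎

### F. Proof of Proposition 4

Condition on $\hat S$ and $A$, and let $\Gamma$ be the conditional covariance of $X$ given $X_{\hat S}$. The population regression residual of $Y$ on $X_{\hat S}$ is Gaussian and independent of $X_{\hat S}$. Its total variance is $\operatorname{tr}(A\Gamma A^T)+qs^2$.

By the formula for the mean of an inverse Wishart matrix, least squares on $t-n$ fresh samples multiplies this error by $1+k/(t-n-k-1)$. Averaging over $A$ turns the trace into $\alpha L(\hat S)$. Proposition 1 completes the proof. ∎
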